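# Reversal or Floor: Limits of Continuous Safety Tuning for Independent Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising a safety penalty can fail in two ways when agents act independently: deployed cost can go up (a *reversal*), or it can stay above a feasible budget (a *floor*). Both failures were recently exhibited for regularized occupancy learning with marginal policy fitting. We prove that no method whose policy depends continuously on the cost avoids both. Consider $N\ge2$ agents with $m\ge2$ actions each, stationary local policies, and costs in $[0,1]$. In every finite discounted cooperative MDP, whatever its dynamics and observations, the worst-case reversal and worst-case floor sum to at least $1-(N(m-1)+1)/m^N$. Pairwise costs already force $1-5/\sqrt N$. Under full observation the bound improves to $1-m^{1-N}$, which is attained in one state. Also under full observation, keeping the best of $K$ runs and sharing a $k$-valued signal leaves the sum near one unless $Kk$ is within a polynomial factor of $m^N$. Finally, for one state, binary actions and independent Gaussian reward and cost tables, failure is typical for continuous learners that see only the penalized reward. The largest cost reduction they can hold on a fixed interval of multipliers is asymptotically $\sqrt{2\log N}$, although $\sqrt{2N\log2}$ is feasible.

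## 1 Introduction

Safe cooperative learning usually exposes a parameter that is meant to make the team safer, such as a Lagrange multiplier or a number of correction steps. A user who sees a violated budget increases this parameter. The procedure relies on two properties: the increase should not make matters worse, and a large enough value should meet any feasible budget.

Anonymous (2027) showed that both properties can fail for a standard pipeline, which optimizes a regularized joint occupancy and deploys the product of its marginals. That paper classifies the failures for one-state KL problems with binary actions and Boolean costs. It proposes a correction, Deployed-Cost Projection (DCP), and leaves open when repeated corrections reach a feasible budget.

One might hope that the failures belong to this pipeline. Another regularizer, extractor or correction could remove them. A rich environment could also help, since the team could use the state to coordinate or change its conventions one state at a time. We ask: *is there any environment in which some training method has neither reversals nor floors?*

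For methods that respond continuously to the cost, there is none. Continuity holds for the KL pipeline above. It also holds for any fixed number of smooth gradient steps with a fixed seed, whatever the network and loss. We require no Lipschitz bound and place no limit on computation. Our contributions are:

- **A bound for every environment.** With stationary local policies and costs in $[0,1]$, the worst-case reversal and floor of a continuous method sum to nearly one as the team grows. For ten binary agents the sum exceeds $0.989$ in every finite discounted model. The bound also tends to one for pairwise costs. For fully observed models with equal action sets, we find the best possible constant.
- **The price of two natural repairs.** Under full observation, restarts and shared randomness enter the bound through their product, which must be nearly the number of joint actions. In one state, exactly $m^{N-1}$ restarts are needed to remove both failures.
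- **A sharp threshold on random problems.** For one-state Gaussian tables and binary actions, every continuous penalty learner retains a vanishing fraction of the attainable cost reduction somewhere in each fixed interval of multipliers, with high probability. We determine the reduction that can be held, including its leading constant.

## 2 Related Work

**Safety after policy extraction.** COptiDICE constrains cost through a learned occupancy (Lee et al., 2022). AlberDICE shows that independent extraction can produce unsupported joint actions (Matsunaga et al., 2023). The notions of reversal and floor are due to Anonymous (2027), the closest work. Chen et al. (2024) show that constrained cooperative learning is nonconvex and can have a duality gap. These failures concern particular algorithms or models, whereas Theorem 4.1 covers every continuous method in every model. Montúfar (2013) shows, for prime-power $m$, that representing all joint laws exactly takes $m^{N-1}$ product components. Theorem 5.1 needs almost as many for the weaker task of continuously choosing a policy with nontrivial cost.

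**Topological obstructions.** A continuous choice between two conventions must pass through indecision (Lamport, 2012). In one state, this familiar idea already gives a weak form of our result. Counting the branches of a continuous algorithm goes back to Smale (1987), and continuous parameter selection underlies nonlinear widths (DeVore et al., 1989). Fixed-point arguments also limit replicable learning (Chase et al., 2023; Dixon et al., 2023). Our main step constructs comparison policies that use only local observations and occupy few joint actions at all states simultaneously. It adapts the staircase triangulation of a cube (Kuhn, 1960).

**Stable algorithms on random problems.** Overlap-gap arguments give sharp limits for Lipschitz algorithms in spin glasses (Huang & Sellke, 2025a) and online algorithms for dense subtensors (Bhamidi et al., 2025). Theorem 6.1 concerns unstructured tables and assumes no modulus of continuity. Its proof borrows positive correlation along a reversible chain of instances from Huang & Sellke (2025b). The matching construction uses a second-moment count of cube geodesics, in the manner of Fill & Pemantle (1993).

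## 3 Problem Setup: Local Policies and Tuning Rules

**Models and deployed cost.** A model has a finite state set, a transition kernel, an initial law and a discount $\gamma\in(0,1)$. There are $N\ge2$ agents. Agent $i$ has $m_i\ge2$ actions and observes $O_i(\mathbf s)$. The model is *fully observed* if every agent observes $\mathbf s$. A *local policy* has the form
$$\pi(\mathbf a\mid\mathbf s)=\prod_i\pi_i(a_i\mid O_i(\mathbf s)).$$
These policies are parameterized by a product of simplices $\Pi$. Finite memory can be included in the state, in which case costs may depend on it.

Let $d_\pi$ be the normalized discounted state–action occupancy. For a cost $c(\mathbf s,\mathbf a)\in[0,1]$, write
$$F_c(\pi)=c^\top d_\pi,\qquad F_c^*=\min_{\pi\in\Pi}F_c(\pi).$$
Two counts govern the results:
$$n=\prod_i m_i,\qquad D=1+\sum_i(m_i-1).$$
At one state, joint laws have dimension $n-1$ and product laws have dimension $D-1$.

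**Tuning rules.** A *tuning rule* assigns a policy $\pi_{c,\lambda}\in\Pi$ to each cost $c$ and each $\lambda$ in a subset of $[0,\infty)$. It is *continuous* if $c\mapsto\pi_{c,\lambda}$ is continuous for each fixed $\lambda$. Thus $\lambda$ may be a multiplier or an iteration count. The rule may depend arbitrarily on the model, a fixed reward, reference data and a fixed seed.

**The two failures.** For a compact family $\mathcal C$ of costs, define
$$\mathrm{Rev}=\sup_{c\in\mathcal C}\ \sup_{\lambda\le\lambda'}\big[F_c(\pi_{c,\lambda'})-F_c(\pi_{c,\lambda})\big],\qquad
\mathrm{Floor}=\sup_{c\in\mathcal C}\ \inf_\lambda\big[F_c(\pi_{c,\lambda})-F_c^*\big].\tag{1}$$
Unless stated otherwise, $\mathcal C$ contains all costs with values in $[0,1]$. Such a cost is *pairwise* if, at each state, it is a sum of functions of two agents' actions.

## 4 Can Any Tuning Rule Avoid Both Failures?

Proofs for this section are in Appendix A.

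**Theorem 4.1 (Reversal or floor in every environment).** *In every model, every continuous tuning rule satisfies*
$$\mathrm{Rev}+\mathrm{Floor}\ \ge\ 1-\frac Dn.\tag{2}$$
*This holds even if $\mathcal C$ contains only costs for which some deterministic local policy has cost zero. Moreover:*

*(a) If $\mathcal C$ consists of the costs that depend only on the observations and actions of a given set of agents, then (2) holds with $D$ and $n$ computed from that set.*

*(b) If $\mathcal C$ consists of the pairwise costs, then $\mathrm{Rev}+\mathrm{Floor}\ge1-5/\sqrt N$.*

The bounds do not depend on the dynamics, discount, number of states or observations. A hazard involving two binary agents already forces a sum of $1/4$.

The proof assigns to each policy a cost that charges almost everything the policy does, while sparing some deterministic local policy. This assignment can be made continuous while sparing only $D$ unlikely joint actions per state. Brouwer's theorem then finds a cost on which the rule returns the very policy that the cost was built to charge.

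**Theorem 4.2 (Exact constant under full observation).** *If the model is fully observed and every agent has $m$ actions, every continuous tuning rule has $\mathrm{Rev}+\mathrm{Floor}\ge1-m^{1-N}$. In the one-state model, some continuous rule attains equality.*

In particular, for equal action sets the term $D/n$ in (2) cannot be reduced by more than a factor of $N$.

**Corollary 4.3 (Three kinds of learner).** *Fix a model and $\varepsilon>0$.*

*(a) Descent. If a continuous rule never raises deployed cost, then some cost has $F_c^*=0$ and $F_c(\pi_{c,\lambda})\ge1-D/n-\varepsilon$ for every $\lambda$.*

*(b) Penalties. Let $L$ map real reward tables continuously to $\Pi$, and suppose its occupancies come arbitrarily close to that of each deterministic local policy. Then some reward $r$, cost $c$ and $\lambda>0$ satisfy*
$$F_c(L(r))\le\varepsilon,\qquad F_c(L(r-\lambda c))\ge1-D/n-\varepsilon.$$
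*This includes KL-regularized occupancy learning with a positive reference and exact marginal extraction.*

*(c) Separate training. Suppose transitions do not depend on actions. Each agent independently receives a fixed number of state–action samples with $\mathrm{Bernoulli}(c(\mathbf s,\mathbf a))$ labels, and runs any algorithm with private randomness. At every sample size, some cost has $F_c^*=0$ and expected deployed cost at least $1-D/n-\varepsilon$.*

Part (a) applies to exact-gradient DCP whenever its starting target and descent steps are chosen continuously in the cost. No environment gives such a version a feasibility guarantee for all costs. Discrete backtracking falls outside this statement. Part (c) assumes no continuity of the algorithms, because sampling noise supplies it.

## 5 Restarts and Shared Signals

Two repairs leave the setting of Section 4. Training can compare several runs, which is a discontinuous choice. Deployment can give the agents a common signal, which correlates their actions.

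A *$k$-signal policy* draws a public $z\in[k]$ at each step from a state-dependent law. The agents then follow a local policy indexed by $z$. A *$(K,k)$-rule* produces $K$ such policies, with parameters continuous in $c$ for each $\lambda$, and deploys the one with the lowest true cost. We define Rev and Floor by (1), keeping the signal-free benchmark $F_c^*$.

**Theorem 5.1 (The price of repair).** *Let every agent have $m$ actions, and put*
$$\Delta=\frac{C\,Kk\,Nm\log N}{m^N}$$
*for a suitable absolute constant $C$. Every $(K,k)$-rule has $\mathrm{Rev}+\mathrm{Floor}$ at least:*

*(a) $1-\Delta$, if the model is fully observed;*

*(b) $1-\sqrt\Delta$, if transitions do not depend on actions;*

*(c) $1-(t(m-1)+1)/m^t$ in every model, where $t=\lfloor N/(Kk)\rfloor$;*

*(d) $1/2$, if the model is fully observed, $k=1$ and $K<m^{N-1}$.*

*Conversely, in one state, if $K$ and $k$ are powers of $m$ with $Kk\le m^{N-1}$, some $(K,k)$-rule has $\mathrm{Rev}=0$ and $\mathrm{Floor}\le1-Kk\,m^{1-N}$.*

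Under full observation, any guarantee bounded away from one therefore requires
$$\log K+\log k\ \ge\ N\log m-O(\log(Nm)).$$
The choice of run and the signal must together carry almost enough bits to name a joint action. In one state without a signal, the best sum is at least $1/2$ with $m^{N-1}-1$ runs and is zero with one more. Appendix B gives the proof.

## 6 Is the Failure Typical?

The hard costs above depend on the rule, and the set of such costs may be small. For learners driven by a scalar penalty, we now show that failure also occurs on almost all random one-state problems.

Take binary actions, and let all entries $r(\mathbf a)$ and $c(\mathbf a)$ be independent standard Gaussians. In these centered units, uniform play has cost near zero, and the best joint action has cost $-(1+o(1))\sqrt{2N\log2}$.

A *continuous penalty learner* deploys $\pi_\lambda=L(r-\lambda c,\lambda)$, where $L$ is continuous. The map may depend on $N$ and on data or seeds independent of $(r,c)$. The learner *holds* a budget on a set of multipliers if it meets that budget at each of them.

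**Theorem 6.1 (Sharp threshold for random tables).** *Fix $\varepsilon\in(0,1)$.*

*(a) For fixed $0\le\lambda_1<\lambda_2$, there are $\delta>0$ and $N_0$ such that, for $N\ge N_0$, every continuous penalty learner holds the budget $-(1+\varepsilon)\sqrt{2\log N}$ on $[\lambda_1,\lambda_2]$ with probability at most $N^{-\delta}$.*

*(b) There are $\lambda_0=\lambda_0(\varepsilon)$ and continuous penalty learners that hold the budget $-(1-\varepsilon)\sqrt{2\log N}$ on $[\lambda_0,\infty)$ with probability tending to one.*

The two counts from Section 3 appear again. The feasible reduction is asymptotically $\sqrt{2\log n}$, while the reduction that can be held is $\sqrt{2\log D}$.

For example, as KL regularization vanishes, the extracted policy at a fixed $\lambda_1>0$ approaches the maximizer of $r-\lambda_1c$. That action reduces cost by order $\sqrt N$. With sufficiently weak regularization, part (a) shows that all but a vanishing fraction of this reduction is lost again before any fixed $\lambda_2>\lambda_1$, with high probability. Appendix C proves the theorem.

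## 7 Conclusion

Every continuous method for training stationary, independently acting agents has reversals or floors, in every finite discounted environment. Their worst-case sum approaches the full cost range as the team grows. Changing the regularizer, extractor or gradient correction cannot remove both while the method remains continuous. Under full observation, restarts and shared signals help only at an exponential scale.

Methods with exponentially many discrete outcomes escape these bounds; exact minimization over local policies is one example. Theorem 6.1 is limited to one state and does not bound the length of the unsafe multiplier intervals. Two quantitative questions remain open under partial observation: the factor between $m$ and $D$ in the best universal constant, and the number of restarts needed for general dynamics.

## References

Anonymous. Safety after decentralization: A theory of policy extraction. Under review at ICLR, 2027.

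S. Bhamidi, D. Gamarnik, and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259, 2025.

Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

Z. Chen, Y. Zhou, and H. Huang. On the hardness of constrained cooperative multi-agent reinforcement learning. *ICLR*, 2024.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 63, 1989.

P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.

J. A. Fill and R. Pemantle. Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube. *Annals of Applied Probability*, 3, 1993.

B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Communications on Pure and Applied Mathematics*, 78, 2025a.

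B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025b.

H. W. Kuhn. Some combinatorial lemmas in topology. *IBM Journal of Research and Development*, 4, 1960.

L. Lamport. Buridan's principle. *Foundations of Physics*, 42, 2012.

J. Lee et al. COptiDICE: Offline constrained reinforcement learning via stationary distribution correction estimation. *ICLR*, 2022.

D. E. Matsunaga et al. AlberDICE: Addressing out-of-distribution joint actions in offline multi-agent RL via alternating stationary distribution correction estimation. *NeurIPS*, 2023.

G. Montúfar. Mixture decompositions of exponential families using a decomposition of their sample spaces. *Kybernetika*, 49, 2013.

S. Smale. On the topology of algorithms, I. *Journal of Complexity*, 3, 1987.

## Appendix Roadmap

Appendix A reduces the worst-case bounds to a construction of comparison policies and proves the results of Section 4. Appendix B applies the same reduction to restarts and signals. Appendix C treats random tables and is independent of the other two.

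## A Proofs for Continuous Tuning Rules

### A.1 Reduction to comparison policies

We state the reduction for $(K,k)$-rules; ordinary rules have $K=k=1$. Let $X$ be the product of simplices that parameterizes tuples $x=(x^1,\dots,x^K)$ of $k$-signal policies. Let $\mathcal F$ be the finite set of deterministic local policies. Deployed cost is continuous in the policy parameters and linear in $c$.

**Lemma A.1 (One parameter for all costs).** *For compact $\mathcal C$ and $\varepsilon>0$, there is a single $\lambda$ at which the deployed cost is at most $F_c^*+\mathrm{Rev}+\mathrm{Floor}+\varepsilon$ for every $c\in\mathcal C$.*

*Proof.* For each $c$, choose $\lambda_c$ at which deployed cost minus $F_c^*$ is less than $\mathrm{Floor}+\varepsilon$. At fixed $\lambda_c$ this difference is continuous in the cost, so the inequality holds near $c$. Take a finite subcover and let $\lambda$ be the largest parameter in it. Moving up to $\lambda$ adds at most Rev. □

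Call a set-valued map $T$ *stable* if every $x$ has a neighborhood on which $T(x')\subseteq T(x)$.

**Lemma A.2 (A cost that defeats its own policy).** *Let $\mathcal C_0$ be a convex set of costs, and let $T$ be a stable map from $X$ to nonempty subsets of $\mathcal F$. Suppose each $x$ has a cost $c_x\in\mathcal C_0$ with*
$$F_{c_x}(f)\le\alpha\quad(f\in T(x)),\qquad F_{c_x}(x^j)\ge\beta\quad(j\in[K]).$$
*Then, for every continuous $L:\mathcal C_0\to X$ and $\varepsilon>0$, there are $c\in\mathcal C_0$ and $f\in\mathcal F$ with $F_c(f)\le\alpha$ and $F_c(L(c)^j)>\beta-\varepsilon$ for all $j$.*

*Proof.* Give each $x$ an open neighborhood on which $T(x')\subseteq T(x)$ and $F_{c_x}(x'^j)>\beta-\varepsilon$ for all $j$. Choose a finite subcover and a subordinate partition of unity $(\psi_x)$. Define the continuous map
$$c(x')=\sum_x\psi_x(x')\,c_x\in\mathcal C_0.$$
Any $f\in T(x')$ belongs to $T(x)$ whenever $\psi_x(x')>0$. Linearity gives $F_{c(x')}(f)\le\alpha$ and $F_{c(x')}(x'^j)>\beta-\varepsilon$. Since $X$ is compact and convex, Brouwer's theorem supplies a point with $x'=L(c(x'))$. □

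Apply Lemma A.2 to the rule at the parameter from Lemma A.1, and let $\varepsilon\to0$. This gives
$$\mathrm{Rev}+\mathrm{Floor}\ge\beta-\alpha\tag{3}$$
on every compact family containing $\{c\in\mathcal C_0:\min_{f\in\mathcal F}F_c(f)\le\alpha\}$.

### A.2 A chain of unlikely local policies

Taking all least likely local actions would give a stable map, but at the uniform policy it would include every joint action. We break all ties with one common parameter. Number agent $i$'s actions $0,\dots,m_i-1$.

**Lemma A.3 (Staircase).** *For each $\eta>0$, there is a stable map $T$ from $\Pi$ to nonempty subsets of $\mathcal F$ such that:*

*(i) every $f\in T(\pi)$ satisfies $\pi_i(f_i(o)\mid o)\le\min_a\pi_i(a\mid o)+\eta$ for all $i,o$;*

*(ii) $T(\pi)$ is totally ordered by coordinatewise comparison.*

*In particular, its members use at most $D$ joint actions at any state.*

*Proof.* For $u\in[0,1]$, let $f_i^u(o)$ be the smallest minimizer of
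$$a\longmapsto\pi_i(a\mid o)+\eta\,ua/m_i.$$
This choice satisfies (i). The slopes in $u$ increase strictly with $a$, so $f_i^u(o)$ is nonincreasing in $u$. Hence the policies $f^u$ form a chain.

Let $w_\pi(f)$ be the Lebesgue measure of $\{u:f^u=f\}$. For fixed $\pi$, all the minimizers are unique except at finitely many $u$. At every other $u$, the policy $f^u$ is locally constant in $\pi$. Dominated convergence shows that $w_\pi(f)$ is continuous in $\pi$.

Set $T(\pi)=\arg\max_f w_\pi(f)$. A policy that is not a maximizer remains so nearby, so $T$ is stable. Its members have positive weight and therefore lie in the chain.

Along distinct joint actions of a chain, the integer $\sum_i a_i$ is strictly monotone. It has only $D$ possible values. □

### A.3 Completion of the two theorems

*Proof of Theorem 4.1.* Use $T$ from Lemma A.3. Let $c_\pi(\mathbf s,\mathbf a)$ be zero if $\mathbf a=f(\mathbf s)$ for some $f\in T(\pi)$, and one otherwise. Every member of $T(\pi)$ has cost zero.

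At each state, at most $D$ joint actions have cost zero. Each has probability at most $\prod_i(1/m_i+\eta)$ under $\pi$. Whatever states $\pi$ visits, it follows that
$$F_{c_\pi}(\pi)\ge1-D\prod_i(1/m_i+\eta).$$
Equation (3), with $\alpha=0$ and $\eta\to0$, proves (2), including the restriction to costs with a zero-cost deterministic policy.

For (a), test only the actions of the given agents when defining $c_\pi$. The resulting cost depends only on their observations and actions, and such costs form a convex set. The same count applies to these agents.

For (b), split each action set into two nonempty classes, recorded by a sign $\xi_i\in\{-1,1\}$. Apply Lemma A.3 to the induced binary policies, with $\eta<1/2$. A comparison policy plays a fixed representative of its chosen class.

Fix a state. Put $\mu=\mathbb E_\pi\xi$ and
$$R^2=\sum_i(1+|\mu_i|)^2=\max_{\xi\in\{-1,1\}^N}\|\xi-\mu\|^2\ge N.$$
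If $v$ is the sign vector of a comparison policy, then (i) gives
$$|v_i-\mu_i|=2-2\Pr\nolimits_\pi(\xi_i=v_i)\ge1+|\mu_i|-2\eta.$$
Thus $\|v-\mu\|^2\ge(1-4\eta)R^2$.

These vectors form a chain, along which Hamming distance is additive. Let $h=\lceil2\sqrt N\rceil$. Divide $[0,N]$ into $h$ equal intervals, group the vectors by their distance from the first one, and choose a representative of each nonempty group. Every $v$ is within Hamming distance $N/h$ of a representative, hence within squared Euclidean distance $4N/h$.

Let $P$ be the orthogonal projection onto the span of the vectors $v'-\mu$, with $v'$ a representative. At this state, define
$$c_\pi(\mathbf s,\mathbf a)=1-\frac{\|P(\xi-\mu)\|^2}{R^2}.$$
This cost is pairwise and lies in $[0,1]$. On a comparison vector it is at most $4\eta+4/h$. Under $\pi$ the signs are independent with variances at most one, so
$$\mathbb E_\pi\|P(\xi-\mu)\|^2\le\operatorname{rank}P\le h.$$
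Both estimates hold at every state. Equation (3) and $\eta\to0$ give $\mathrm{Rev}+\mathrm{Floor}\ge1-h/N-4/h\ge1-5/\sqrt N$. □

*Proof of Theorem 4.2.* At each state, consider the $m$ diagonal actions $(j,\dots,j)$ and retain those with the least probability under $\pi$. Let $T(\pi)$ contain all policies that choose a retained action at every state. These policies are local because the model is fully observed, and $T$ is stable.

By the arithmetic–geometric mean inequality, the $m$ diagonal probabilities have product at most $m^{-mN}$. The retained actions therefore have total probability at most $m\cdot m^{-N}$. Give them cost zero, give all other actions cost one, and apply (3).

For equality in one state, let agents $2,\dots,N$ play uniformly. Let $\bar c(a_1)$ be the resulting mean cost, and let agent 1 play proportionally to $e^{-\lambda\bar c(a_1)}$. The derivative of deployed cost is minus a variance, so $\mathrm{Rev}=0$. The limiting cost is
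$$\min\bar c\le m^{1-N}F_c^*+1-m^{1-N},$$
which gives $\mathrm{Floor}\le1-m^{1-N}$. □

### A.4 Consequences for learners

*Proof of Corollary 4.3.* Part (a) is Theorem 4.1 with $\mathrm{Rev}=0$, restricted to costs with a zero-cost deterministic policy.

For (b), choose for each $f\in\mathcal F$ a reward $y_f$ with $\|d_{L(y_f)}-d_f\|_1\le\varepsilon/2$. Choose $y_0$ and $B>0$ with $0\le y_f-y_0\le B$ entrywise for all $f$, and put $t=2B/\varepsilon$. Apply Lemma A.2, with the costs used to prove (2), to the map $c\mapsto L(y_0-tc)$. For small $\eta$, it gives $c_0$ and $f$ with
$$F_{c_0}(f)=0,\qquad F_{c_0}(L(y_0-tc_0))\ge1-D/n-\varepsilon/2.$$
Set
$$r=y_f,\qquad\lambda=t+B,\qquad c=\frac{tc_0+y_f-y_0}{t+B}.$$
Then $c$ takes values in $[0,1]$, $r-\lambda c=y_0-tc_0$, and $\|c-c_0\|_\infty\le\varepsilon/2$. Both claimed inequalities follow.

We check that the KL learner qualifies. Its target uniquely maximizes a strictly concave function on the occupancy polytope, so it is continuous in the reward. The infinite slope of KL at zero makes it positive on all reachable pairs. Extraction is therefore continuous, with a fixed policy at unreachable observations.

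For the reward $t\,\mathbf 1\{\mathbf a=f(\mathbf s)\}$, the target's mass off $f$ vanishes as $t\to\infty$. The flow equations force the target to converge to $d_f$. The extracted policy then converges to $f$ on every state that $f$ visits, so its occupancy also converges to $d_f$.

For (c), let $\bar\pi_i(c)$ be agent $i$'s policy averaged over its data and seed. It is polynomial in $c$, hence continuous. The state occupancy is fixed, so $F_c$ is linear in each agent's policy separately. Independence gives expected deployed cost $F_c(\bar\pi(c))$. Apply Lemma A.2 to $\bar\pi$, again with the costs used to prove (2). □

## B Proofs for Restarts and Signals

### B.1 A list that no small mixture can cover

At each state, a $k$-signal policy is a mixture of $k$ product laws. We construct a list of joint actions on which every such mixture has few heavy entries and little remaining mass. Put
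$$H=\big\lceil kNm\log(e(N+2))+k\log8\big\rceil=O(kNm\log N).$$

**Lemma B.1.** *Let $b\ge1$ be an integer and $\theta=10b/(nH)$. There are joint actions $\mathbf a^1,\dots,\mathbf a^b$, possibly repeated, such that every mixture $\sigma$ of $k$ product laws satisfies*
$$\sum_{l=1}^b\min\{\sigma(\mathbf a^l),\theta\}\le3H\theta.$$
*Consequently at most $3H$ entries have probability above $\theta$, and the other entries have total probability at most $30b/n$.*

*Proof.* Round each local probability up to a multiple of $1/(Nm)$, and each mixture weight up to a multiple of $1/k$. This produces a measure $\nu\ge\sigma$ with total mass at most $2(1+1/N)^N\le2e$.

A rounded local law has at most $\binom{Nm+2m}{m}\le(e(N+2))^m$ possible values. The rounded weights have at most $\binom{3k}{k}\le8^k$. There are thus at most $e^H$ rounded measures.

Draw the list independently and uniformly. For fixed $\nu$, the variables $W_l=\min\{\nu(\mathbf a^l)/\theta,1\}$ lie in $[0,1]$ and have mean at most $2e/(n\theta)$. Since $e^w\le1+(e-1)w$ on $[0,1]$,
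$$\mathbb E\exp\Big(\sum_lW_l\Big)\le\exp\Big(\frac{2e(e-1)b}{n\theta}\Big)\le e^H.$$
Hence $\Pr(\sum_lW_l>3H)\le e^{-2H}$. A union bound leaves a list that works for every $\nu$. □

### B.2 Completion of the repair bounds

*Proof of Theorem 5.1.* Call a listed action *light* at a state if each of the $K$ runs gives it probability at most $\theta$ there. At most $3KH$ entries are not light. An action that is not light remains so under small changes of the runs.

Give light listed actions cost zero and all other actions cost one. By Lemma B.1, every run has cost at least $1-30b/n$.

For (a), take $b=3KH+1$. Every state has a light action. Let $T$ contain the policies that always choose one. This map is stable and nonempty, and its members have cost zero. Equation (3) gives the bound $1-120KH/n$.

For (b), the state occupancy is the same for all policies. Let $T$ contain those constant policies $\mathbf a^l$ whose cost is at most $3KH/b$. Constant policies are local under any observations. Averaging over $l$ shows that $T$ is nonempty. It is stable because, near a given tuple, the set of states where an action is not light can only grow. With $b=\lceil\sqrt{KHn}\rceil$, equation (3) gives
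$$\mathrm{Rev}+\mathrm{Floor}\ge1-\frac{30b}n-\frac{3KH}b\ge1-63\sqrt{KH/n}.$$
A large enough absolute $C$ covers both (a) and (b).

For (c), the case $t=0$ is trivial. Otherwise, assign a separate group of $t$ agents to each of the $Kk$ component local policies. Apply Lemma A.3 to each component on its own group. Let $T$ contain all combinations of the resulting group policies, with fixed actions for unused agents.

Give a joint action cost zero at a state exactly when some member of $T$ plays it there, and cost one otherwise. Each component avoids the charge with probability at most $(t(m-1)+1)(1/m+\eta)^t$, by considering its own group. The same bound holds for each mixture. Apply (3) and let $\eta\to0$.

For (d), we first prove a fact about any set $E$ of joint actions with pairwise Hamming distance at least two. *If a product law has $\sigma(E)>1/2$, then every agent has an action of probability above $1/2$, and these actions form a member of $E$.*

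Given the other agents' actions, at most one action of agent $i$ completes a member of $E$. This proves the first assertion. Now move one agent at a time, along a straight line, to a point mass that does not lower $\sigma(E)$. Throughout the motion $\sigma(E)>1/2$, so each agent retains a strict majority action. By continuity that action cannot change. The final point mass lies in $E$, proving the second assertion.

The code $\{\mathbf a:\sum_i a_i\equiv0\pmod m\}$ has $m^{N-1}$ members and minimum distance two. At each state, delete each run's strict-majority joint action, if it has one. Fewer than $m^{N-1}$ actions are deleted, and deleted actions remain deleted nearby. The policies that always play a remaining codeword therefore define a stable nonempty $T$. By the fact above, each run gives the remaining codewords probability at most $1/2$. Give them cost zero, give all other actions cost one, and apply (3).

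For the converse, write $K=m^u$ and $k=m^v$. Let the runs enumerate the actions of $u$ agents. A signal with $m^v$ values realizes any joint law of $v+1$ further agents: it names the actions of $v$ of them, and the last samples conditionally. The remaining agents play uniformly.

In each run, weight the joint actions of the $v+1$ agents by $e^{-\lambda\bar c}$, where $\bar c$ is their mean cost. Each run's cost is nonincreasing in $\lambda$, so the minimum over runs is too. One run agrees with an optimal joint action on the first $u$ agents. Its limiting cost is at most $F_c^*+1-m^{u+v+1-N}$. □

## C Proof of the Threshold for Random Tables

For each $\lambda$, the tables
$$y_\lambda=\frac{r-\lambda c}{\sqrt{1+\lambda^2}},\qquad z_\lambda=\frac{\lambda r+c}{\sqrt{1+\lambda^2}}$$
are independent and standard Gaussian, and
$$c=\frac{-\lambda y_\lambda+z_\lambda}{\sqrt{1+\lambda^2}}.\tag{4}$$

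### C.1 Budgets that cannot be held

*Proof of Theorem 6.1(a).* Condition on the learner's independent data and seed. Put $G=(1+\varepsilon)\sqrt{2\log N}$. Call an instance *good* if the learner holds the budget $-G$ on $[\lambda_1,\lambda_2]$, and let $p$ be the probability of this event.

**A chain of instances.** The tables $Y=y_{\lambda_1}$ and $Y'=y_{\lambda_2}$ have entrywise correlation $\rho\in(0,1)$ and determine $(r,c)$ linearly. For even $M$, let $Y_0,\dots,Y_M$ be a stationary Gaussian Markov chain of tables with this one-step correlation, independent across entries.

Define instance $j\in[M]$ by reading the even-indexed member of $\{Y_{j-1},Y_j\}$ as $Y$ and the other as $Y'$. Consecutive instances give the learner the same input at one endpoint, so they share a deployed policy. By the Markov property, their costs satisfy
$$|\operatorname{Cov}(c^j(\mathbf a),c^{j'}(\mathbf a))|\le\rho^{|j-j'|-1}\qquad(j\ne j').\tag{5}$$

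Define an operator on Gaussian $L^2$ by $(Ag)(y)=\mathbb E[\mathbf 1_{\rm good}\,g(Y')\mid Y=y]$. Then
$$\Pr(\text{all $M$ instances are good})=\langle1,(AA^*)^{M/2}1\rangle\ge\|A^*1\|_2^M\ge p^M.\tag{6}$$
The first inequality is Jensen's inequality for the spectral measure of $AA^*$. The second is Cauchy–Schwarz.

**From policies to subcubes.** Form a graph whose nodes are pairs $(E,j)$, with $E$ a subcube of $\{0,1\}^N$ and $j\in[M]$. Call a node *deep* if the average of $c^j$ on $E$ is at most $-G$. Two distinct nodes are adjacent if their subcubes intersect and their indices differ by at most $Q$. Choose the integer $Q\ge2$ so that
$$4\sum_{i\ge0}\rho^{Q/2-1+iQ}\le2\varepsilon.$$

The most likely joint actions of a product law $\pi$ form a subcube $\operatorname{mode}(\pi)$. An agent whose smaller action probability is $q$ can be simulated by playing uniformly with probability $2q$ and playing its more likely action otherwise. Thus $\pi$ is a mixture of uniform laws on subcubes containing $\operatorname{mode}(\pi)$. If $F_{c^j}(\pi)\le-G$, one of these subcubes gives a deep node.

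For $\pi'$ near $\pi$, we have $\operatorname{mode}(\pi')\subseteq\operatorname{mode}(\pi)$, so their associated subcubes intersect. The deep nodes along one good instance's continuous path therefore lie in a single component of the graph of deep nodes. Shared endpoint policies link the components of consecutive instances.

If all instances are good, there is consequently a path of deep nodes from index $1$ to index $M$. Take a shortest one, $(E_1,j_1),\dots,(E_\ell,j_\ell)$. It has $\ell\ge M/Q$, and its nonconsecutive nodes are nonadjacent.

**Counting paths.** Fix any path with this nonadjacency property, and set
$$S=\sum_{i=1}^\ell\sum_{\mathbf a\in E_i}c^{j_i}(\mathbf a),\qquad V=\sum_{i=1}^\ell|E_i|.$$
Among the nodes containing a given $\mathbf a$, at most two have indices in any interval of length $Q$, since three would be pairwise adjacent.

For a given term of $S$, the terms with the same action and index within $Q/2$ contribute at most $2$ to its covariance sum. By (5), the others contribute at most $2\varepsilon$. Hence $\operatorname{Var}S\le2(1+\varepsilon)V$. If every node is deep then $S\le-GV$, which has probability at most
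$$\exp\Big(-\frac{G^2V}{4(1+\varepsilon)}\Big)=\prod_iN^{-(1+\varepsilon)|E_i|/2}.$$

To count paths, first choose a vertex of $E_1$ in at most $2^N$ ways. For each node of dimension $h$, choose its free coordinates in at most $N^h$ ways and its index in at most $2Q+1$ ways. Then choose a vertex shared with the next subcube in at most $2^h$ ways. Since $h\le2^{h-1}$ for every integer $h\ge0$, the weighted number of choices per node is at most
$$(2Q+1)\sum_{h\ge0}(2N)^hN^{-(1+\varepsilon)2^{h-1}}\le(2Q+1)\sum_{h\ge0}2^hN^{-\varepsilon2^{h-1}}\le N^{-\varepsilon/4}\le\tfrac12$$
for large $N$. Summing over $\ell\ge M/Q$ and using (6) gives
$$p^M\le2^{N+1}N^{-\varepsilon M/(4Q)}.$$
Let $M\to\infty$ with $N$ fixed. Then $p\le N^{-\varepsilon/(4Q)}$. □

### C.2 Geodesics with high values

The matching learner moves between a few conventions along paths of low cost. The next lemma supplies these paths.

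**Lemma C.1.** *Take two cube vertices at distance $h$, and open each other vertex independently with probability $q>4e/h$. With probability at least $1-4e/(qh)$, some geodesic between them has all its interior vertices open.*

*Proof.* Let $Z$ count the open geodesics. If $J$ counts the interior vertices shared by a fixed geodesic and a uniform one, then $\mathbb EZ^2/(\mathbb EZ)^2=\mathbb Eq^{-J}$. The two geodesics meet at $j$ specified interior levels, with gaps $g_0,\dots,g_j\ge1$, with probability $\prod_i g_i!/h!$.

For $u\ge1$, we have $\sum_{g=1}^ug!\,(u+1-g)!\le4\,u!$. Indeed, each end term is $u!$ and each other term is at most $2(u-1)!$. Induction on $j$ then gives
$$\sum_{g_0+\dots+g_j=h}\ \prod_i g_i!\le4^j(h-j)!.$$
Expand $q^{-J}=(1+(q^{-1}-1))^J$ over sets of shared levels, and use $h!/(h-j)!\ge(h/e)^j$. This yields
$$\mathbb Eq^{-J}\le\sum_{j\ge0}\Big(\frac{4e}{qh}\Big)^j.$$
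The claim follows from $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$. □

### C.3 A learner that attains the threshold

*Proof of Theorem 6.1(b).* Take the rows of a Sylvester–Hadamard matrix of order $2^{\lfloor\log_2N\rfloor}$, write them as bits, and pad them with zeros. The resulting set $B$ has $N/2<|B|\le N$, and all its pairwise distances equal $h=|B|/2$. In particular, no geodesic between two members passes through a third.

**The learner.** Identify policies with points of $[0,1]^N$. For an input table $y$, let $\mathbf a,\mathbf b$ be its best and second-best members of $B$, and put $g=y(\mathbf a)-y(\mathbf b)$. For $\eta>0$, define the learner on two closed sets of inputs.

- If $g\ge\eta$, output $\mathbf a$.
- Suppose $g\le\eta$, all other values on $B$ are at least $\eta$ below $y(\mathbf b)$, and the values off $B$ are pairwise at least $\eta$ apart. Choose the geodesic from $\mathbf a$ to $\mathbf b$ whose interior values, sorted increasingly, are lexicographically largest. Output the point at fraction $(1-g/\eta)/2$ along its polygonal line.

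In the second case, the geodesic is unique and locally constant as an unoriented path. At $g=0$ either orientation gives its midpoint, and at $g=\eta$ the two definitions agree. The map is thus continuous on a closed set. Tietze's theorem extends it to a continuous map $L_\eta$ from all tables to $[0,1]^N$.

Almost surely, the maximizer of $r-\lambda c$ on $B$ switches finitely often for $\lambda\ge\lambda_0$. Each switch involves exactly two members and has distinct values off $B$. The gap $g$ vanishes only at switches and tends to infinity with $\lambda$.

For all sufficiently small $\eta$, the whole ray therefore lies in the two sets above. Its outputs are maximizers on $B$ or points on the geodesics selected at the switches. Choose a deterministic $\eta=\eta_N$ for which this holds with probability at least $1-1/N$.

**Cost at the maximizers.** Each maximizer satisfies
$$c(\mathbf a)\le\min_Bc+\frac2{\lambda_0}\max_B|r|.$$
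With probability tending to one, $\min_Bc\le-(1-\varepsilon/2)\sqrt{2\log N}$ and $\max_B|r|\le2\sqrt{\log N}$. All maximizers then meet the budget if $\lambda_0$ is large enough in terms of $\varepsilon$.

**Cost during a switch.** Condition on both tables restricted to $B$. This fixes the switching multipliers and their pairs of actions. At a switching multiplier $\lambda$, call a vertex off $B$ open if $y_\lambda\ge(1-\varepsilon/2)\sqrt{2\log N}$ there. The opening probability is $q=N^{-(1-\varepsilon/2)^2+o(1)}$, so $qh\ge N^{\varepsilon/2}$ for large $N$.

The selected geodesic maximizes its smallest interior value. By Lemma C.1, it is open except with probability $O(N^{-\varepsilon/2})$. It is selected independently of $z_\lambda$ off $B$. Thus $z_\lambda\le2\sqrt{\log N}$ on its interior except with probability $1/N$.

By (4), every interior vertex then has cost at most $-(1-\varepsilon)\sqrt{2\log N}$ once $\lambda_0$ is large enough. A policy on an edge mixes the edge's two endpoints, so it also meets the budget.

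Finally, every maximizer is Pareto-optimal among the independent points $(r(\mathbf a),-c(\mathbf a))$, $\mathbf a\in B$. Sorting by one coordinate identifies these points with the records of the other. Their expected number is $\sum_{i\le|B|}1/i\le1+\log N$. The probability that any switch violates the budget is therefore $O(N^{-\varepsilon/2}\log N)+o(1)$, which tends to zero. □
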